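# A Nearly Tight Worst-Case Size Bound for Semidefinite Representations of Aggregated Traffic Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A traffic equilibrium problem with $m$ links and $k$ origin-destination pairs can be stated in $m+k$ aggregated variables, but its usual description has about $km$ inequalities. We prove that in the worst case this cannot be substantially improved, even with auxiliary variables, semidefinite constraints of any order, and arbitrary convex constraints in three variables. For fixed $\delta>0$, large $m$ and $k\le m^{1-\delta}$, there are acyclic networks on which every such description has size at least a constant times $km/\ln^3 m$. When demands are variables of the model, allowing the link flows to be wrong by a factor $\alpha$ lowers the bound by only a fixed power of $\alpha$. For exact descriptions, the bound also holds with fixed demands, and for the linearized problem of sensitivity analysis at a suitable nonstrictly complementary equilibrium. The same argument determines the semidefinite extension complexity of the metric cone up to logarithmic factors.

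## Introduction

We study the cost of describing the feasible set in a variational problem

$$-f(\rho,x)\in N_C(x), \tag{1}$$

where $\rho$ is a parameter, $C$ is a polyhedron, and $N_C$ is its normal cone mapping. Often $C$ is available only as an image

$$C=A(D) \tag{2}$$

of a set $D$ of higher dimension. Patriksson and Rockafellar (2003) call (1) the *aggregated* problem, and the corresponding problem over $D$ the *disaggregated* one. They show that sensitivity analysis belongs to the aggregated problem: the derivative of the solution is governed by a critical cone of $C$, and any polyhedral disaggregation may be used to compute it.

This leaves open how small a disaggregation can be. In a traffic network with $m$ links and $k$ origin-destination (OD) pairs, $x$ has only $m+k$ components. The two representations in their paper use one variable for each route, or one for each of the $km$ pairs of a commodity and a link. Neither kind of variable is uniquely determined in general, and neither is part of the answer. One may therefore hope for a much smaller set $D$, particularly if it may be curved and (2) need only hold approximately.

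We show that in general there is none. We allow $D$ to be described by linear, second-order cone and semidefinite constraints, and by arbitrary convex constraints in three variables. A matrix inequality is charged only its order, and equations and variables are free. For each $\delta\in(0,1)$ and all large $m$, Theorem 4 gives a network on which any such description of the feasible link flows and demands, accurate within a factor $\alpha\ge1$ in the link flows, has size at least

$$\frac{m\,\min\{k,\,m^{1-\delta}\}}{(2\alpha)^{\gamma}\,\ln^3 m}, \tag{3}$$

where $\gamma$ depends only on $\delta$. For fixed $\alpha$ and $k\le m^{1-\delta}$, the commodity formulation is thus optimal in the worst case up to a factor $O(\ln^3m)$. Since $\delta$ is arbitrary, the worst-case size is $(km)^{1-o(1)}$ whenever $k\le m$ and $\alpha=m^{o(1)}$.

Section 1 converts a representation into a matrix factorization. Section 2 bounds the size of such factorizations by refining the method of Lee, Raghavendra and Steurer (2015) so that it loses nothing in the exponent. Section 3 introduces the traffic model. In §4 we construct the networks, prove (3), compare it with earlier work, and apply it to fixed demands, the critical cone and the metric cone. We close with the limitations of the result.

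## 1. Convex Representations and Factorizations

A *convex representation* of a set $Q$ is an identity $Q=A(D)$, where $A$ is affine and

$$D=\{u\in X \mid \Phi(u)\succeq0,\ \ B_ju\in C_j,\ j=1,\dots,N\}.$$

Here $X$ is an affine subspace of a Euclidean space, and $\Phi$ is an affine mapping into the symmetric matrices of order $s\ge1$. Each $B_j$ is a linear mapping into $\Re^3$, and each $C_j\subseteq\Re^3$ is convex. The *size* of the representation is $s+N$.

Several matrix inequalities can be combined into one block-diagonal inequality. A linear inequality therefore costs one unit, and a second-order cone of dimension $n$ costs $n$ units. An exponential or power cone in $\Re^3$ costs one unit. No constraint qualification is imposed.

A *factorization of size $s+N$* of a finite nonnegative matrix $M$ is an identity

$$M(r,\xi)=\operatorname{tr}(P_rY_\xi)+\sum_{j=1}^N M_j(r,\xi), \tag{4}$$

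where $P_r$ and $Y_\xi$ are positive semidefinite of order $s$, and each $M_j$ is a nonnegative matrix of rank at most four. This notion is invariant under transposition of $M$.

The following is a version of the factorization theorems of Yannakakis (1991) and Gouveia, Parrilo and Thomas (2013).

**Lemma 1 (Factorization).** *Suppose that $Q$ has a convex representation of size $\sigma$. For finitely many points $x_r\in Q$, and finitely many affine functions $f_\xi$ that are nonnegative on $Q$, the matrix $M(r,\xi)=f_\xi(x_r)$ has a factorization of size $\sigma+1$.*

**Proof.** Replacing $X$ by the affine hull of $D$, and $C_j$ by $B_j(D)$, does not change $D$. Take $\bar u\in\operatorname{ri}D$.

If $\Phi(\bar u)w=0$, then the affine function $w^{\mathrm T}\Phi(\cdot)w$ is nonnegative on $D$ and zero at $\bar u$, so it vanishes on $D$. Hence $\Phi(u)w=0$ on $D$, and so on $X$. By restricting $\Phi$ to the range of $\Phi(\bar u)$, we may assume that $\Phi(\bar u)$ is positive definite. (The factors can be padded with zeros afterwards.)

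Let $\Psi=(\Phi,B_1,\dots,B_N)$, and let $\Pi$ be the product of the semidefinite cone and the sets $C_j$. Then $D=\{u\in X\mid\Psi(u)\in\Pi\}$. Moreover $\Psi(\bar u)\in\operatorname{ri}\Pi$, because linear mappings preserve relative interiors. Under this condition, every affine function on $X$ that is nonnegative on $D$ equals $\tilde f\circ\Psi$ for an affine function $\tilde f$ that is nonnegative on $\Pi$ (Rockafellar 1970, Theorem 6.6 and Corollary 16.3.1).

Apply this to $f_\xi\circ A$, and minimize $\tilde f$ separately over the factors of $\Pi$. We obtain

$$f_\xi(Au)=\operatorname{tr}(\Phi(u)Y_\xi)+\sum_{j=1}^Nf_{\xi j}(B_ju)+f_{\xi0},$$

with $Y_\xi\succeq0$, with $f_{\xi j}$ affine and nonnegative on $C_j$, and with a constant $f_{\xi0}\ge0$. Evaluate at points $u_r\in D$ such that $Au_r=x_r$. Each matrix $f_{\xi j}(B_ju_r)$ has rank at most four, and the constants give one further matrix of rank at most one. □

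## 2. A Lower Bound for Factorizations

Let $V$, $\Omega$ and $\mathscr R$ be finite sets. The rows of $M$ are indexed by $r\in\mathscr R$ and its columns by $\xi\in\Omega^V$. We write $\mathbb E_r$ and $\mathbb E_\xi$ for uniform averages. In the application, $r$ is a route and $\xi$ is a coloring of the nodes.

Each $r$ comes with three disjoint *blocks* $V_1(r),V_2(r),V_3(r)\subseteq V$ and a function $\nu_r\colon\Omega^V\to\Re$. For numbers $L,H,T\ge1$ and $Z>0$, we assume the following.

- **(A)** For any $i_1,i_2,i_3\in V$, at most a fraction $1/Z$ of the rows satisfy $i_1\in V_1(r)$, $i_2\in V_2(r)$ and $i_3\in V_3(r)$.
- **(B)** Each $\nu_r$ depends on at most $L$ coordinates, and $|\nu_r|\le H$.
- **(C)** $\mathbb E_\xi\,\nu_r\,(g_1+g_2+g_3)^2\ge0$ whenever each $g_i\colon\Omega^V\to\Re$ does not depend on the coordinates in $V_i(r)$.
- **(D)** $0\le M\le T$, and $\mathbb E_\xi\,\nu_r(\xi)M(r,\xi)\le-\tfrac12$ for every $r$.

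We use the orthogonal decomposition $g=\sum_{U\subseteq V}g_U$ of a function on $\Omega^V$, in which $g_U$ depends only on the coordinates in $U$ and has mean zero in each of them (Efron and Stein 1981). If $g$ is a sum of functions of at most $\Delta$ coordinates each, then $g_U=0$ for $|U|>\Delta$.

**Theorem 2 (Size of Factorizations).** *Assume* (A)–(D). *If $M$ has a factorization of size $\sigma$, then*

$$Z\le c_0\,L^3(HT)^{12}\,\sigma\ln^3(2\sigma),$$

*where $c_0$ is an absolute constant.*

**Proof.** Put $J=HT$.

*Step 1: Removing the terms of low rank.* Scale each nonzero row of $M_j$ in (4) to have mean one. The scaled rows lie on the unit sphere of a space of dimension at most four, normed by $\mathbb E_\xi|\cdot|$. By comparison of volumes, a maximal $1/(32J)$-separated subset of them has at most $(96J)^4$ members.

Replace each nonzero row of $M_j$ by its mean times the member nearest to the scaled row. This turns $M_j$ into a sum of at most $(96J)^4$ nonnegative matrices of rank one, each of which can be absorbed as a diagonal entry of $P_r$ and $Y_\xi$. We obtain a matrix $M'(r,\xi)=\operatorname{tr}(P_rY_\xi)$, with positive semidefinite factors of order $n\le(96J)^4\sigma$, such that

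$$\mathbb E_\xi|M'(r,\xi)-M(r,\xi)|\le\frac1{32J}\sum_j\mathbb E_\xi M_j(r,\xi)\le\frac1{32H}. \tag{5}$$

In particular, $\mathbb E_\xi\,\nu_rM'(r,\cdot)\le-\frac14$ for every $r$.

*Step 2: Normalization.* The range of $\bar P=\mathbb E_rP_r$ contains that of every $P_r$, and it is nonzero because $M'\ne0$. Restrict the factors to this range, and replace them by $\bar P^{-1/2}P_r\bar P^{-1/2}$ and $\bar P^{1/2}Y_\xi\bar P^{1/2}$. We continue to denote their order by $n$. Now $\mathbb E_rP_r=I$, so by (5),

$$\operatorname{tr}Y_\xi=\mathbb E_rM'(r,\xi)\le T+e(\xi),\qquad\text{where } e\ge0 \text{ and } \mathbb E_\xi e\le\frac1{32H}.$$

Since $\mathbb E_r\operatorname{tr}P_r=n$, at least half of the rows have $\operatorname{tr}P_r\le2n$. Set $\tilde P_r=P_r$ for these rows and $\tilde P_r=0$ for the others, and define

$$G(\xi)=\mathbb E_r\,\nu_r(\xi)\tilde P_r.$$

Then $-HI\preceq G(\xi)\preceq HI$ and $\mathbb E_\xi\operatorname{tr}(G(\xi)Y_\xi)\le-\frac18$.

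*Step 3: The matrix $G$ often has a negative eigenvalue.* Let $\zeta(\xi)=\max\{0,-\lambda_{\min}(G(\xi))\}$, so that $0\le\zeta\le H$. By Step 2,

$$\tfrac18\le\mathbb E_\xi\,\zeta\,(T+e)\le T\,\mathbb E_\xi\zeta+\tfrac1{32}.$$

Put $\varepsilon=1/(16T)$. Since $\mathbb E_\xi\zeta\le\varepsilon+H\Pr[\zeta>\varepsilon]$, we get

$$\Pr[\zeta>\varepsilon]\ge\frac1{32J}. \tag{6}$$

*Step 4: The matrix $G$ is almost nonnegative on squares of low degree.* Let

$$q=\lceil32J\ln(64Jn)\rceil,\qquad W=HI-G,\qquad R=W^q,\qquad \tau=\frac{2n(qL)^3}{Z}.$$

Write $\beta_i=\mathbb E_\xi\operatorname{tr}W^i$, and let $\|\cdot\|$ be the Frobenius norm, so that $\beta_{2q}=\mathbb E_\xi\|R\|^2$. By (B), the entrywise decomposition $R=\sum_UR_U$ involves only sets with $|U|\le qL$.

For a given $r$, let $R''_r$ be the sum of those $R_U$ for which $U$ meets all three blocks of $r$, and let $R'_r=R-R''_r$. By (A), each such $U$ meets all three blocks for at most a fraction $(qL)^3/Z$ of the rows. Orthogonality and $\tilde P_r\preceq2nI$ give the first of the following inequalities, and $\mathbb E_r\tilde P_r\preceq I$ gives the second:

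$$\mathbb E_r\mathbb E_\xi\|\tilde P_r^{1/2}R''_r\|^2\le\tau\beta_{2q},\qquad \mathbb E_r\mathbb E_\xi\|\tilde P_r^{1/2}R\|^2\le\beta_{2q}.$$

Every entry of $\tilde P_r^{1/2}R'_r$ has the form in (C), so $\mathbb E_\xi\,\nu_r\|\tilde P_r^{1/2}R'_r\|^2\ge0$. Multiply the identity

$$\|\tilde P_r^{1/2}R\|^2=\|\tilde P_r^{1/2}R'_r\|^2+2\langle\tilde P_r^{1/2}R,\tilde P_r^{1/2}R''_r\rangle-\|\tilde P_r^{1/2}R''_r\|^2$$

by $\nu_r$ and average. The Cauchy–Schwarz inequality yields

$$\mathbb E_\xi\operatorname{tr}(GR^2)\ge-H(2\sqrt\tau+\tau)\,\beta_{2q}. \tag{7}$$

*Step 5: Comparison.* Suppose that $\sqrt\tau\le1/(96J)$. Then (7) gives

$$\beta_{2q+1}=H\beta_{2q}-\mathbb E_\xi\operatorname{tr}(GR^2)\le(H+\varepsilon/2)\beta_{2q}.$$

As $W\succeq0$, Jensen's inequality gives $\beta_{2q+1}/n\ge(\beta_{2q}/n)^{1+1/(2q)}$. Hence $\beta_{2q}\le n(H+\varepsilon/2)^{2q}$. On the other hand, (6) gives $\beta_{2q}\ge(H+\varepsilon)^{2q}/(32J)$. Therefore

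$$\frac1{32J}\le n\Big(\frac{H+\varepsilon/2}{H+\varepsilon}\Big)^{2q}\le n\Big(1-\frac1{64J}\Big)^{2q}\le\frac1{64J},$$

a contradiction.

Thus $Z<2(96J)^2\,n\,(qL)^3$. It remains to insert $n\le(96J)^4\sigma$ and $q=O(J^2\ln(2\sigma))$. □

The averaged matrix $G$, and the test of $G$ against squares of polynomials in $G$, come from Lee, Raghavendra and Steurer (2015). The refinement that matters here is the truncation in Step 2. It makes $\tau$ linear in $n$, so that the bound is nearly linear in $Z$.

## 3. Traffic Equilibrium and Its Approximate Models

Consider a directed network with $m$ links and $k$ OD pairs, each joined by at least one route. Let $\chi_r\in\{0,1\}^m$ be the link incidence vector of route $r$, and let $e_z\in\Re^k$ be the unit vector of OD pair $z$. The feasible pairs $(v,d)$ of link flows and demands form the polyhedral cone

$$F=\operatorname{cone}\{(\chi_r,e_z)\mid r\text{ is a route of OD pair }z\}.$$

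With link costs $t$ and inverse demand function $g^{-1}$, the elastic demand Wardrop equilibrium problem is the following instance of (1):

$$[-t(\rho,v),\,g^{-1}(\rho,d)]\in N_F(v,d).$$

We ask little of a set that is to replace $F$. For $\alpha\ge1$, call a convex set $Q\subseteq\Re^m\times\Re^k$ an *$\alpha$-model* of the network if it has two properties.

- **(M1)** For each route $r$ of each OD pair $z$, there is $v\le\chi_r$ with $(v,e_z)\in Q$.
- **(M2)** For each $(v,d)\in Q$, there is $\tilde v\le\alpha v$ with $(\tilde v,d)\in F$.

The model must accept a single trip on any route, and whatever it accepts must be routable after the link flows are multiplied by $\alpha$. Condition (M2) implies $v\ge0$ on $Q$.

These conditions hold if the model estimates total travel costs without congestion to within a factor $\alpha$. More precisely, let $\Theta(t,d)=\min\{t^{\mathrm T}v\mid(v,d)\in F\}$. Suppose that $Q$ is a closed convex subset of the nonnegative orthant, and that

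$$\Theta(t,d)/\alpha\le\inf\{t^{\mathrm T}v\mid(v,d)\in Q\}\le\Theta(t,d),\qquad t\ge0,\ d\ge0.$$

Then (M1) and (M2) follow from the separation theorem, applied to the sections of $Q$ and $F$ at a fixed $d$ with $\Re^m_+$ added.

The node-link formulation has flow conservation equations for each commodity, and $k(m+1)$ sign constraints on the commodity flows and demands. Its image is a $1$-model of any network, and equals $F$ when the network is acyclic. Thus size $k(m+1)$ is always attainable.

## 4. The Size of Traffic Equilibrium Models

### 4.1. A Signed Density

We need link costs under which every route costs at least one, although a signed density satisfying (C) assigns it almost no cost. The familiar costs derived from cuts do not serve. For $\omega_i=\pm1$, the slack $1+\omega_1\omega_2+\omega_2\omega_3+\omega_3\omega_1$ of a triangle inequality is a quarter of its own square, so (C) forces it to have nonnegative mean.

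We use instead a pseudorandom graph without triangles. It is a tripartite variant of the Cayley graphs of Alon (1994) and of Kopparty (see Conlon 2017). In this subsection, indices are taken modulo three, $\mathbb E$ is the uniform average over $(\omega_1,\omega_2,\omega_3)\in\Omega^3$, and $\|g\|^2=\mathbb Eg^2$.

**Lemma 3 (Signed Density).** *Let $\alpha\ge1$, let $p$ be the least power of two with $p\ge2^{31}\alpha^2$, and let $\Omega=\mathbb F^3$, where $\mathbb F$ is the field with $p$ elements. There are sets $\Gamma_1,\Gamma_2,\Gamma_3\subseteq\Omega$ and a function $\nu\colon\Omega^3\to\Re$ such that:*

(a) *$0\notin\Gamma_1+\Gamma_2+\Gamma_3$;*

(b) *$|\nu|\le|\Omega|$, $\ \mathbb E\nu\ge1$, and $0\le\mathbb E\,\nu\,\mathbf 1[\omega_{i+1}-\omega_i\notin\Gamma_i]\le1/(6\alpha)$ for each $i$;*

(c) *$\mathbb E\,\nu g^2\ge0$ whenever $g=g_1+g_2+g_3$ and each $g_i$ depends only on $(\omega_i,\omega_{i+1})$.*

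**Proof.** Choose disjoint sets $I_1,I_2,I_3\subseteq\mathbb F$ with $p/4$ elements each, and put

$$\Gamma_i=\{a(1,y,y^2)\mid a\in\mathbb F\setminus\{0\},\ y\in I_i\}.$$

Three vectors $(1,y,y^2)$ with distinct values of $y$ are linearly independent. This proves (a).

*Mixing estimates.* Define

$$\mu_i=\frac{|\Omega|}{|\Gamma_i|}\,\mathbf 1[\omega_{i+1}-\omega_i\in\Gamma_i].$$

Its average in either variable is one, and $0\le\mu_i\le9p$, since $|\Gamma_i|=p(p-1)/4$.

A nontrivial character of $\Omega$ has the form $\omega\mapsto\chi(w^{\mathrm T}\omega)$, where $w\neq0$ and $\chi$ is a fixed nontrivial additive character of $\mathbb F$. Its average over the nonzero multiples of $(1,y,y^2)$ is $1$ if $w^{\mathrm T}(1,y,y^2)=0$, and $-1/(p-1)$ otherwise. The first case occurs for at most two values of $y$. The average over $\Gamma_i$ therefore has modulus at most $\lambda=8/p$. Characters diagonalize convolution, so

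$$|\mathbb E\,(\mu_i-1)\,\varphi(\omega_i)\,\psi(\omega_{i+1})|\le\lambda\|\varphi\|\|\psi\| \tag{8}$$

for all $\varphi$ and $\psi$. Put $\theta=3\lambda\sqrt p=24/\sqrt p$, and note that $\lambda^2\le\lambda\le\theta$.

Next let

$$\eta_i(\omega_i,\omega_{i+1})=\mathbb E_{\omega_{i+2}}[\mu_{i+1}\mu_{i+2}]-1=\mathbb E_{\omega_{i+2}}[(\mu_{i+1}-1)(\mu_{i+2}-1)].$$

This function has mean zero in either variable. As a composition of two kernels satisfying (8), it satisfies (8) in place of $\mu_i-1$, with the constant $\lambda^2$. If one of its variables is fixed, then $\eta_i$ is the image of a section of some $\mu_j$ under one of these kernels. That section has norm at most $3\sqrt p$, whence, pointwise in the remaining variable,

$$\mathbb E_{\omega_i}\eta_i^2\le\theta^2,\qquad\mathbb E_{\omega_{i+1}}\eta_i^2\le\theta^2. \tag{9}$$

*The density.* With $\kappa=1/(18\alpha)$, define

$$\nu_0=1-\sum_i\mu_i+\sum_i\mu_i\mu_{i+1}-\sum_i\eta_i,\qquad \nu=\nu_0+\kappa\Big(1+\sum_i\mu_i\Big).$$

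Averaging over $\omega_{i+2}$ gives

$$\mathbb E_{\omega_{i+2}}\nu_0=1-(\mu_i+2)+(2\mu_i+1+\eta_i)-\eta_i=\mu_i. \tag{10}$$

Hence $\mathbb E_{\omega_{i+2}}\nu=(1+\kappa)\mu_i+3\kappa$. Also $|\nu|\le500p^2\le p^3$. This proves (b).

*Positivity.* The orthogonal decomposition of $g$ has no term in all three variables. By regrouping its terms, we may assume that $g_1,g_2,g_3$ are mutually orthogonal. Put

$$a_i^2=\mathbb Eg_i^2,\qquad b_i^2=\mathbb E\mu_ig_i^2,\qquad n_i^2=a_i^2+b_i^2,$$

with $a_i,b_i,n_i\ge0$. By (10), $\mathbb E\nu_0g_i^2=b_i^2$.

For the mixed term $g_1g_2$, we use

$$\nu_0-\mu_1\mu_2=(1-\mu_3)-(1-\mu_3)\mu_1-(1-\mu_3)\mu_2-\eta_3-\eta_1-\eta_2.$$

Multiply by $g_1g_2$ and average. In the first four terms, fix $\omega_2$, apply (8) in $(\omega_3,\omega_1)$, and then apply the Cauchy–Schwarz inequality in $\omega_2$. Since $\|\mu_ig_i\|\le3\sqrt p\,b_i$, these terms have moduli at most

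$$\lambda a_1a_2,\qquad\theta b_1a_2,\qquad\theta a_1b_2,\qquad\lambda^2a_1a_2.$$

By (9), $\|\eta_1g_2\|\le\theta a_2$ and $\|\eta_2g_1\|\le\theta a_1$, so each of the last two terms has modulus at most $\theta a_1a_2$. The total is at most $6\theta n_1n_2$. The other mixed terms are treated in the same way, and we obtain

$$\mathbb E\nu_0g^2\ge\sum_ib_i^2+2\sum_i\mathbb E\,\mu_i\mu_{i+1}g_ig_{i+1}-12\theta\sum_in_i^2. \tag{11}$$

To estimate the first two sums, set

$$c_i=\mathbb E\mu_ig_i,\qquad\varphi_i(\omega_i)=\mathbb E_{\omega_{i+1}}[\mu_ig_i]-c_i,\qquad\psi_i(\omega_{i+1})=\mathbb E_{\omega_i}[\mu_ig_i]-c_i.$$

Then $\mathbb E\,\mu_i\mu_{i+1}g_ig_{i+1}=c_ic_{i+1}+\mathbb E\psi_i\varphi_{i+1}$. Write $s_i=\|\varphi_i\|^2+\|\psi_i\|^2$. As $\varphi_i$ and $\psi_i$ have mean zero, the Cauchy–Schwarz inequality and (8) give

$$s_i=\mathbb E\,\mu_i(g_i-c_i)(\varphi_i+\psi_i)\le\sqrt{b_i^2-c_i^2}\,\sqrt{(1+\lambda)s_i}.$$

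It follows that $b_i^2\ge c_i^2+s_i-\lambda b_i^2$. Substitution in (11) yields

$$\mathbb E\nu_0g^2\ge\Big(\sum_ic_i\Big)^2+\sum_i\|\psi_i+\varphi_{i+1}\|^2-13\theta\sum_in_i^2.$$

Finally, $\mathbb E\mu_ig_j^2=a_j^2$ for $j\ne i$. From $g_i=g-g_{i+1}-g_{i+2}$ we get $b_i^2\le3(\mathbb E\mu_ig^2+a_{i+1}^2+a_{i+2}^2)$. Together with $\sum_ia_i^2=\mathbb Eg^2$, this gives

$$\sum_in_i^2\le7\,\mathbb E\Big(1+\sum_i\mu_i\Big)g^2.$$

The choice of $p$ ensures that $91\theta\le\kappa$, and (c) follows. □

### 4.2. The Lower Bound

For positive integers $b,\ell,c$, put $L=3\ell$ and define a network $\mathscr G(b,\ell,c)$ with layers $0,1,\dots,L$.

When $c=1$, each layer has one node for each word of length $\ell$ in an alphabet of $b$ letters. Links lead from the node $y_1y_2\cdots y_\ell$ to the $b$ nodes $y_2\cdots y_\ell y$ of the next layer. For general $c$, take $c$ copies of this network that share layers $0$ and $L$ and are otherwise disjoint. Each word $z$ gives one OD pair, from node $z$ in layer $0$ to node $z$ in layer $L$.

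The network is acyclic and has $b^\ell$ OD pairs and $cLb^{\ell+1}$ links. Its routes correspond bijectively to a choice of copy and a word $y_0\cdots y_{L-1}$. In layer $j$, the route visits the node $y_j\cdots y_{j+\ell-1}$, with indices modulo $L$. Lincoln, Vassilevska Williams and Williams (2018) use this layered construction to reduce hypercycles to cycles.

**Theorem 4 (Size of Traffic Equilibrium Models).** *For every $\delta\in(0,1)$ there is a constant $\gamma$ with the following property. For all integers $k\ge1$ and $m\ge3\lceil1/\delta\rceil$, there is an acyclic network with at most $m$ links and at most $k$ OD pairs such that, for every $\alpha\ge1$, every convex representation of an $\alpha$-model has size at least*

$$\frac{m\,\min\{k,\,m^{1-\delta}\}}{(2\alpha)^{\gamma}\,\ln^3m}.$$

**Proof.** We first verify (A)–(D) for $\mathscr G(b,\ell,c)$, and then choose the parameters.

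Let $\mathscr R$ be the set of routes and $V$ the set of nodes in layers $0,\dots,L-1$. Let $V_i(r)$ consist of the nodes of $r$ in layers $(i-1)\ell,\dots,i\ell-1$. Take $\Omega$, $\Gamma_i$ and $\nu$ from Lemma 3.

*Condition* (A). Fix three nodes, one from each of these ranges of layers. The three cyclic gaps between their layers lie between $1$ and $2\ell-1$ and sum to $3\ell$. Requiring a route to visit the nodes fixes its copy. It also prescribes $\sum\min\{\text{gap},\ell\}$ letters of its word.

The largest gap contributes $\ell$ to this sum. The other two gaps are positive and total at least $\ell+1$, so together they contribute at least $\ell+1$. Hence (A) holds with

$$Z=cb^{2\ell+1}.$$

*Conditions* (B) *and* (C). Set $\nu_r(\xi)=|\Omega|^{L-3}\nu(\omega_1,\omega_2,\omega_3)$ if $\xi$ has a constant value $\omega_i$ on each block $V_i(r)$, and set $\nu_r(\xi)=0$ otherwise. Then (B) holds with $H=|\Omega|^L$. Once the coordinates outside the route are fixed, averaging against $\nu_r$ is the same as averaging against $\nu$ over the three block colors. Thus (C) follows from Lemma 3(c).

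*Condition* (D). Given $\xi\in\Omega^V$, give each destination the color of its origin. For a link $a=(i',i'')$ that enters layer $j$, define

$$t_a(\xi)=\begin{cases}\mathbf 1[\xi_{i''}-\xi_{i'}\notin\Gamma_i],& j=i\ell,\ i\in\{1,2,3\},\\ \mathbf 1[\xi_{i''}\ne\xi_{i'}],&\text{otherwise.}\end{cases}$$

The color increments along a route sum to zero. By Lemma 3(a), every route therefore costs at least one.

Let $Q$ be an $\alpha$-model with a convex representation of size $\sigma$. By (M2), the function

$$f_\xi(v,d)=\alpha\,t(\xi)^{\mathrm T}v-\sum_zd_z$$

is nonnegative on $Q$. For each route $r$, (M1) provides a point $(v^r,e_z)\in Q$ with $0\le v^r\le\chi_r$. By Lemma 1, the matrix

$$M(r,\xi)=\alpha\,t(\xi)^{\mathrm T}v^r-1$$

has a factorization of size $\sigma+1$. Its entries lie between $0$ and $T=\alpha L$. Where $\nu_r\ne0$, only the three links of $r$ that leave a block can have positive cost. Lemma 3(b) gives

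$$\mathbb E_\xi\,\nu_rM(r,\cdot)\le3\alpha\cdot\frac1{6\alpha}-1=-\frac12,$$

which is (D).

Since $|\Omega|\le(2^{32}\alpha^2)^3$ and $\sigma\ge1$, Theorem 2 now gives

$$cb^{2\ell+1}\le(2\alpha)^{\gamma'}\sigma\ln^3(2\sigma+2), \tag{12}$$

where $\gamma'$ depends only on $\ell$.

*Choice of parameters.* Put

$$\ell=\lceil1/\delta\rceil,\qquad k'=\min\{k,m^{1-\delta}\},\qquad b=\max\{1,\lfloor(k'/L)^{1/\ell}\rfloor\}.$$

Then $k'/(2^\ell L)\le b^\ell\le k'$. Moreover $Lb^{\ell+1}\le m$. For $b=1$ this is the assumption on $m$, and otherwise it follows from $(1-\delta)(1+1/\ell)\le1$.

With $c=\lfloor m/(Lb^{\ell+1})\rfloor$, the network has at most $m$ links and at most $k$ OD pairs, and

$$cb^{2\ell+1}\ge\frac{mk'}{2^{\ell+1}L^2}.$$

The network does not depend on $\alpha$. If $\sigma\ge m^2$, the assertion holds for any $\gamma\ge2$. Otherwise $\ln(2\sigma+2)\le3\ln m$, and it follows from (12). □

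The bound persists when links or OD pairs are added. Indeed, setting the new flows and demands to zero in an $\alpha$-model gives an $\alpha$-model of the original network, and equations are free. It therefore holds for two-way networks as well. The OD pairs above have distinct origins, so the bound also matches the size of the origin-based formulation that underlies methods such as that of Bar-Gera (2002).

We mention some related results. Lower bounds for linear descriptions go back to the covering arguments of Yannakakis (1991), and Braun et al. (2015) extended the framework to approximations. A nearly cubic bound for linear descriptions of the spanning tree polytope has recently appeared (arXiv:2612.14834). The contribution of Theorem 4 is the semidefinite case, exact and approximate.

In that case, the general result that a polytope needs matrix order greater than its dimension (Gouveia, Robinson and Thomas 2013) gives only a bound of order $m$. We are not aware of an earlier superlinear semidefinite bound for multicommodity flows. For pattern matrices on $n$ variables with sum-of-squares degree $d+2$, Lee, Raghavendra and Steurer (2015) prove a lower bound of order $(n/\ln n)^{d/4}$, against an upper bound of order $n^{1+d/2}$. Our situation corresponds to $d=4$, where that lower bound falls below the dimension bound.

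Lincoln, Vassilevska Williams and Williams (2018) obtain running time bounds of a similar order for shortest path problems, assuming a hypothesis on weighted cliques. Theorem 4 is unconditional, but it concerns the size of a description.

### 4.3. Fixed Demands and the Critical Cone

Let $S$ be the solution mapping of (1), and let $x^*\in S(\rho^*)$. Suppose that $f$ is smooth and strongly monotone in $x$, and that $\nabla_\rho f(\rho^*,x^*)$ has full row rank. The directional derivative $DS(\rho^*\mid x^*)(\rho')$ is then the unique solution $x'$ of

$$-\nabla_\rho f(\rho^*,x^*)\rho'-\nabla_xf(\rho^*,x^*)x'\in N_K(x'), \tag{13}$$

where $K=T_C(x^*)\cap f(\rho^*,x^*)^\perp$ is the critical cone (Patriksson and Rockafellar 2003, Theorems 1 and 2).

Under strict complementarity, $K$ is a subspace and needs no inequalities. Without it, the linearized problem can require essentially as large a description as the original one.

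**Corollary 5 (Fixed Demands and Sensitivity Analysis).** *For $\delta,k,m$ as in Theorem 4, there is an acyclic network with at most $2m$ links and at most $k$ OD pairs, each with fixed unit demand, for which the following hold.*

(a) *Every convex representation of the polytope $C$ of feasible link flows has size at least the number* (3) *with $\alpha=1$.*

(b) *There are separable, affine, strongly monotone link costs with additive tolls $\rho$ such that the same bound holds for the critical cone at $\rho^*=0$. It also holds for every convex set that can replace $K$ in* (13) *without changing the solution set for any $\rho'$.*

**Proof.** To the network of Theorem 4, add a direct link from each origin to its destination. Denote the flows on these links by $y_z$. Then

$$C=\{(v,y)\mid y\ge0,\ (v,\mathbf 1-y)\in F\}.$$

Its affine image $\{(v,d)\in F\mid d\le\mathbf 1\}$ is a $1$-model of the original network. This proves (a).

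For (b), give an original link the cost $1+v_a+\rho_a$, and a direct link the cost $L-1+y_z+\rho_z$. At $\rho^*=0$ and $x^*=(0,\mathbf 1)$, every route costs $L$. Thus $x^*$ is the equilibrium, and every tangent direction is critical:

$$K=T_C(x^*)=\{(v',y')\mid(v',-y')\in F\}.$$

This cone is linearly isomorphic to $F$, so Theorem 4 applies.

Here (13) reads $-\rho'-x'\in N_K(x')$. With any convex set $Q$ in place of $K$, a point $x'$ solves this problem for $\rho'=-x'$ exactly when $x'\in Q$. Agreement of the solution sets therefore forces $Q=K$. □

### 4.4. An Illustrative Example

The network $\mathscr G(b,1,1)$ has four layers of $b$ nodes, with all links between consecutive layers. Its $b^3$ routes are described by only $3b^2$ link flows. Nevertheless, (12) shows that every convex representation of its flow cone has size $\Omega(b^3/\ln^3b)$.

The same example applies to the *metric cone*, which consists of all semimetrics on $n$ points. This cone has dimension $\binom n2$ and is described by $3\binom n3$ triangle inequalities.

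**Corollary 6 (The Metric Cone).** *For $n\ge4$, every convex representation of the metric cone on $n$ points has size at least $c_1n^3/\ln^3n$, where $c_1>0$ is an absolute constant. In particular, the least order of a linear matrix inequality whose solution set projects onto this cone is $n^{3-o(1)}$.*

**Proof.** Let $b=\lfloor n/4\rfloor$. By projection, it suffices to treat semimetrics on the nodes of $\mathscr G(b,1,1)$. Use the colorings in the proof of Theorem 4, with $\alpha=1$.

Regard each link $a$ as an undirected edge of length $1+2t_a(\xi)$, and join each origin to its destination by a new edge of length $5$. Let $\varrho_\xi$ be the shortest path metric.

Any other path between the ends of a link uses a new edge or at least three links. Hence $\varrho_\xi(a)=1+2t_a(\xi)$. A path from an origin to its destination uses a new edge, or at least five links, or is a route. In each case its length is at least $5$, so the distance $\varrho_\xi(z)$ between the two nodes of OD pair $z$ equals $5$.

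For a route $r$ of OD pair $z$, the linear function

$$\varrho\mapsto\tfrac12\Big(\sum_{a\in r}\varrho(a)-\varrho(z)\Big)$$

is nonnegative on the metric cone. Its value at $\varrho_\xi$ is $t(\xi)^{\mathrm T}\chi_r-1$, which is the matrix $M$ of Theorem 4 with $v^r=\chi_r$. By Lemma 1 and transposition, a representation of size $\sigma$ gives a factorization of $M$ of size $\sigma+1$. Theorem 2 applies with $Z=b^3$ and with absolute constants $L$, $H$ and $T$, and the bound follows. □

## 5. Final Remarks

The sensitivity of a traffic equilibrium does not depend on which commodity flows are chosen. In the worst case, however, its exact computation through (13) requires a description essentially as large as the commodity formulation, even when semidefinite constraints are available.

The bounds are asymptotic, and their constants are large. They concern descriptions that are valid for all link costs, and so do not exclude compression around a nominal solution, as in Zhou et al. (2026). Nor do they bound the running time of methods that generate routes as needed.

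Three questions are not settled here. The first is whether the factor $\ln^3m$ can be removed. The second is whether the semidefinite bound holds for constant-factor approximations when demands are fixed; our approximation result uses variable demands. The third is the least size of an exact semidefinite description for planar networks, which our construction does not cover.
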